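# A Short Proof of the Convergence Rates of Wavelet Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short, self-contained proof of the theorem of Zhang, Walter, Miao, and Lee on the uniform and $L^2$ convergence rates of wavelet networks. The projection error of a stretched scaling function, viewed as a function of the shift, vanishes on a fine grid. Rolle's theorem turns this fact into an error bound for complex exponentials, and Fourier inversion gives the rates. No mother wavelet, moment condition, or polynomial reproduction is used. The proof covers every rate in the original theorem, with the smallest possible Sobolev exponent. Brief proofs of universal approximation and consistency are included.**

## I. Introduction

LEARNING A FUNCTION from samples involves two errors. One comes from the limited size of the model, and the other from the limited amount of data. Zhang, Walter, Miao, and Lee [1] studied both for a network whose hidden nodes are orthonormal scaling functions at a scale $n=2^M$. Their main result, [1, Theorem 2], concerns the first error. It says that this error is $O(n^{-\alpha})$, uniformly and in $L^2$, for any prescribed $\alpha>0$, provided that the scaling function and the target are smooth enough.

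The difficulty is to explain why smoothness of the scaling function should give accuracy. In [1], this step is taken from a theorem of Walter [2]. The textbook treatment first shows that polynomials are reproduced, or that the wavelet has vanishing moments, and then expands the target by Taylor's formula [3]–[5]. A third approach goes through Fourier criteria for the approximation order of shift-invariant spaces [6]–[9].

The proof given here differs from these in three respects. First, the passage from smoothness to accuracy is made by Rolle's theorem, and polynomials never appear. Secondly, it yields a bound for exponentials. These factor over the coordinates, so higher dimensions cost one line. Thirdly, this one bound gives both rates and universal approximation. The estimates themselves are known in approximation theory, and the contribution is the proof. Its debts to earlier work are listed in Section IV-C.

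Sections II and III fix the notation for wavelets and networks. Section IV states the theorems and compares the proof with earlier ones, and Section V is a summary. The main theorem is proved in Appendix A. Appendices B and C treat consistency and the optimality of the exponent.

## II. Wavelets

We collect the few facts that are needed, beginning in one dimension. Throughout, $\|\cdot\|_u$ is the sup norm, and $C$ denotes constants that do not depend on the target, the scale, or the point of evaluation. We write

$$e_\omega(x)=e^{2\pi i\omega\cdot x},\qquad \hat f(\omega)=\int f(x)e_{-\omega}(x)\,dx .$$

The Sobolev space $H^\beta$ has the norm $\|f\|_{H^\beta}^2=\int(1+|\omega|^2)^\beta|\hat f(\omega)|^2d\omega$.

### A. Orthonormal Scaling Functions

Let $\varphi$ be the real scaling function of a multiresolution analysis. Thus the functions $2^{m/2}\varphi(2^mt-k)$, $k\in\mathbf Z$, are an orthonormal basis of a space $V_m$, the spaces satisfy $V_m\subset V_{m+1}$, and their union is dense in $L^2(\mathbf R)$. We assume that, for an integer $r\ge1$,

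$$\varphi\in C^r,\qquad |\varphi^{(j)}(t)|\le C(1+|t|)^{-2}\quad(0\le j\le r).\tag{1}$$

In [1], $\varphi$ is required to be $r$-regular, meaning that these derivatives decay faster than every power, and to have vanishing moments of orders $1,\dots,r$. Condition (1) is weaker. The Lemarié–Meyer scaling function satisfies it for every $r$, and for each given $r$ so does a Daubechies scaling function of high enough order [4].

We use the familiar fact that

$$\hat\varphi(0)\ne0.\tag{2}$$

Indeed, otherwise $G(x)=\int_{-\infty}^x\varphi$ would be $O((1+|x|)^{-1})$. The projection of $1_{[0,1]}$ onto $V_m$ would then have squared norm $2^{-m}\sum_k|G(2^m-k)-G(-k)|^2=O(2^{-m})$, contrary to density.

### B. Several Dimensions

As in the proof in [1], we use separable scaling functions on $\mathbf R^d$. For $n=2^M$, $M\ge0$, and $k\in\mathbf Z^d$, let

$$\varphi_{M,k}(x)=n^{d/2}\prod_{j=1}^d\varphi(nx_j-k_j),\qquad P_Mf=\sum_k\langle f,\varphi_{M,k}\rangle\varphi_{M,k}.\tag{3}$$

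On $L^2$, $P_M$ is the orthogonal projection onto the closed span $V_M$ of the $\varphi_{M,k}$. For bounded $f$, the series converges locally uniformly to the continuous function

$$P_Mf(x)=\int q_M(x,t)f(t)\,dt,\qquad q_M(x,t)=\sum_k\varphi_{M,k}(x)\varphi_{M,k}(t).$$

Integrating term by term gives

$$\int|q_M(x,t)|\,dt\le A^d,\qquad A=\|\varphi\|_{L^1}\,\sup_{s\in\mathbf R}\sum_{k\in\mathbf Z}|\varphi(s-k)|<\infty.\tag{4}$$

## III. Wavelet Networks

A wavelet network of scale $n=2^M$ is a function

$$g=\sum_{k\in\Lambda}c_k\varphi_{M,k},\tag{5}$$

where the finite set $\Lambda\subset\mathbf Z^d$ indexes the hidden nodes.

For $f\in L^2$, the coefficients in (3) are square summable and hence tend to zero, while $\sum_k|\varphi_{M,k}|$ is bounded. The partial sums of (3) therefore converge both uniformly and in $L^2$. So a single network can be chosen as close to $P_Mf$ as we wish in both norms, and it suffices to estimate $f-P_Mf$.

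Given training data $(x_i,f(x_i))$, $1\le i\le N$, two rules for the weights are considered in [1]:

$$c^{(1)}=\arg\min_c\sum_{i=1}^N\big(f(x_i)-g(x_i)\big)^2,\qquad c^{(2)}_k=\frac1N\sum_{i=1}^Nf(x_i)\varphi_{M,k}(x_i).\tag{6}$$

When the minimizer is not unique, we take the one of least Euclidean norm.

## IV. Properties of the Wavelet Network

The theorems are numbered as in [1], and (1) is assumed in each.

### A. Approximation and Rates

The first question is which functions the networks can approximate.

*Theorem 1:*

Every continuous function with compact support in $\mathbf R^d$ is a uniform limit of wavelet networks. Every function in $L^2(\mathbf R^d)$ is an $L^2$ limit of wavelet networks.

The main theorem gives the speed of convergence.

*Theorem 2:*

Let $0<\alpha<r$ and $\beta=\alpha+d/2$. For every $f\in H^\beta(\mathbf R^d)$ and every $n=2^M$,

$$\|f-P_Mf\|_u\le Cn^{-\alpha}\|f\|_{H^\beta},\tag{7a}$$

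$$\|f-P_Mf\|_{L^2(\mathbf R^d)}\le Cn^{-\alpha}\|f\|_{H^\alpha}.\tag{7b}$$

Consequently, there are wavelet networks $f_n$ of scale $n$ such that $\|f-f_n\|_u=O(n^{-\alpha})$ and $\|f-f_n\|_{L^2}=O(n^{-\alpha})$.

Both theorems are proved in Appendix A. The condition $r>\alpha$ is the one imposed in [1, Appendix A], and by Section II-A it can be met for every $\alpha>0$. The $L^2$ estimate holds on all of $\mathbf R^d$, whereas the proof in [1] treats bounded sets.

The exponent $\beta=\alpha+d/2$, which also appears in [7], cannot be lowered (Appendix C). The kernel estimate in [1] leads to $\beta=d(\alpha+1/2)$, which is larger when $d>1$. Formula (A13) of [1] prints the exponent as $d\alpha+1/2$, in our notation. Theorem 2 covers that value too, except when $d>1$ and $\alpha<1/2$. In that case Appendix C shows that the printed value is too small.

### B. Consistency

The second question is whether the weights can be recovered from data. Let $U=[-1/2,1/2]^d$.

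*Theorem 3:*

Let $f=\sum_{k\in\Lambda}c_k\varphi_{M,k}\in V_M$ be supported in $U$, where $\Lambda$ may be finite or infinite. Let the $x_i$ be independent and uniform on $U$. Then

$$E\|c^{(1)}-c\|_{\ell^2}^2\le E\|c^{(2)}-c\|_{\ell^2}^2\le \frac{Cn^d}{N}\|f\|_{L^2}^2 .\tag{8}$$

By orthonormality, both trained networks therefore converge to $f$ with mean square $L^2$ error $O(1/N)$. The proof is in Appendix B.

### C. Relation to Earlier Proofs

To compare proofs of Theorem 2, we count everything that is needed beyond the definition of a multiresolution analysis.

1) The proof in [1] needs Walter's estimate [2] for the distance from $q_M$ to the delta function in a negative-order Sobolev norm. It then needs inequalities for such norms of tensor products. Theorem 1 has a separate proof by delta sequences.

2) The textbook proof has three stages. It proves polynomial reproduction [3, Ch. 2] or vanishing moments [4, Sec. 5.5]. It then integrates a Taylor remainder of $f$ against a kernel with finite high-order moments [5, Ch. 8]. Finally, it uses embeddings into Hölder or Besov spaces to control that remainder by a fractional Sobolev norm.

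3) The Fourier proof characterizes the order of approximation by the behavior of $\hat\varphi$, in $L^2$ [6] and in the sup norm [7]; see [9] for a recent treatment in Sobolev norms. A further theorem, such as Ron's [8], is needed to obtain that behavior from smoothness.

Appendix A replaces these intermediate results by one lemma, proved with the theorems of Rolle and Fubini. The rates then follow from the Cauchy–Schwarz and Bessel inequalities. The decay required in (1) does not grow with the rate. The longer theories do give more in other directions. For instance, they reach rates beyond $r$, which are not claimed in [1] or here.

Several ingredients are borrowed. Approximating exponentials and then integrating against $\hat f$ is the method of de Boor and Ron [10], and a related idea underlies Barron's bounds [11]. Mhaskar and Micchelli [12] obtain exponentials by integrating shifts of an activation function. Testing against coarse dilates at dyadic shifts occurs in the vanishing-moment argument of [4]. The closest work is [8], which also deduces accuracy from smoothness and nesting, and to which we owe the idea of rescaling a small frequency into a fixed dyadic band. Inequality (A3) below is of a type standard in spline interpolation [13]. The step that we have not seen elsewhere is its application to the projection error as a function of the shift.

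## V. Summary

The convergence rates of the wavelet network follow from the fact that a function with $r$ derivatives and zeros spaced $h$ apart has size $O(h^r)$. The nesting of the spaces $V_m$ supplies the zeros, and the scaling function supplies the derivatives. This proves the main theorem of [1] under weaker hypotheses and with the optimal Sobolev exponent.

## Appendix A

This appendix proves Theorems 1 and 2. Both rest on a bound for the error on exponentials,

$$R_M(\omega,x)=e_\omega(x)-P_Me_\omega(x).$$

*Lemma:* For all $\omega,x\in\mathbf R^d$ and $n=2^M$,

$$|R_M(\omega,x)|\le C\min(1,|\omega|/n)^r.\tag{A1}$$

*Proof:* First let $d=1$ and $M=0$. Fix $x$, and let $\mu$ be the real measure $\delta_x-q_0(x,t)\,dt$. For bounded continuous $g$ we have $\int g\,d\mu=g(x)-P_0g(x)$, which is zero if $g\in V_0$. By (4), the total variation of $\mu$ is at most $1+A$.

For $h=2^{-m}$, $m\ge0$, put

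$$F(y)=\int\varphi(ht-y)\,d\mu(t).$$

By (1), we may differentiate under the integral sign, so $F\in C^r$. Fubini's theorem gives

$$\|F^{(r)}\|_{L^1}\le(1+A)\|\varphi^{(r)}\|_{L^1},\qquad \int F(y)e_\xi(y)\,dy=\hat\varphi(\xi)\,R_0(h\xi,x).\tag{A2}$$

The function $\varphi(ht)$ lies in $V_{-m}\subset V_0$. Hence its integer shifts $\varphi(ht-hk)$ also lie in $V_0$, and so

$$F(hk)=0\qquad\text{for all }k\in\mathbf Z.$$

Divide $\mathbf R$ into closed intervals $I$ of length $rh$ with endpoints in $h\mathbf Z$. Each contains $r+1$ zeros of $F$. By Rolle's theorem, each $F^{(j)}$ with $j<r$ has a zero in $I$. Thus $|F^{(j)}|\le\int_I|F^{(j+1)}|$ on $I$, and $\int_I|F^{(j)}|\le rh\int_I|F^{(j+1)}|$. Combining these $r$ inequalities and summing over $I$, we get

$$\|F\|_{L^1}\le(rh)^r\|F^{(r)}\|_{L^1}.\tag{A3}$$

Together with (A2), this gives

$$|\hat\varphi(\xi)|\,|R_0(h\xi,x)|\le Ch^r.\tag{A4}$$

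By (2) and continuity, $|\hat\varphi|$ is bounded away from zero on some interval $[-b,b]$. If $0<|\omega|\le b$, write $\omega=h\xi$ with $h=2^{-m}$, $m\ge0$, and $b/2<|\xi|\le b$. Then $h<2|\omega|/b$, so (A4) gives $|R_0(\omega,x)|\le C|\omega|^r$. For $\omega=0$, take $\xi=0$ and let $h\to0$. For $|\omega|>b$, use $|R_0|\le1+A$. This proves (A1) for $d=1$ and $M=0$.

In dimension $d$, we have $e_\omega(x)=\prod_je_{\omega_j}(x_j)$ and $P_0e_\omega(x)=\prod_jP_0e_{\omega_j}(x_j)$. All factors are bounded by $\max(1,A)$, so replacing them one at a time gives $|R_0(\omega,x)|\le C\sum_j|R_0(\omega_j,x_j)|$. Finally, a change of variables gives $R_M(\omega,x)=R_0(\omega/n,nx)$. ∎

Suppose now that $f\in L^2$ and $\hat f\in L^1$, and take $f$ to be continuous. Fourier inversion, (4), and Fubini's theorem give

$$f(x)-P_Mf(x)=\int\hat f(\omega)R_M(\omega,x)\,d\omega.\tag{A5}$$

*Proof of Theorem 1:* For $g\in C_c^\infty$, (A1), (A5), and dominated convergence give $\|g-P_Mg\|_u\to0$. A continuous $f$ with compact support is a uniform limit of such $g$, and by (4),

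$$\|f-P_Mf\|_u\le(1+A^d)\|f-g\|_u+\|g-P_Mg\|_u.$$

Hence $P_Mf\to f$ uniformly. In $L^2$, we have $P_Mf\to f$ when $f$ is a product of functions of one variable, by the density assumed in Section II-A. Such products span a dense subspace and $\|P_M\|\le1$, so the same holds for every $f\in L^2$. Section III supplies the networks. ∎

*Proof of Theorem 2:* Since $\beta>d/2$, the Cauchy–Schwarz inequality shows that $\hat f\in L^1$. Apply the same inequality to (A5), use (A1), and substitute $\omega=nv$:

$$
\begin{aligned}
|f(x)-P_Mf(x)|^2&\le C\|f\|_{H^\beta}^2\int\frac{\min(1,|\omega|/n)^{2r}}{|\omega|^{2\alpha+d}}\,d\omega\\
&=Cn^{-2\alpha}\|f\|_{H^\beta}^2\int\frac{\min(1,|v|)^{2r}}{|v|^{2\alpha+d}}\,dv .
\end{aligned}
$$

The last integral converges at the origin because $\alpha<r$, and at infinity because $\alpha>0$. This proves (7a). It also gives the $L^2$ rate on bounded sets, and so completes what is proved in [1].

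For (7b), let $\Omega=[-n/2,n/2]^d$ and define $g$ by $\hat g=\hat f\,1_\Omega$. Since $I-P_M$ is an orthogonal projection,

$$\|(I-P_M)(f-g)\|_{L^2}\le\|f-g\|_{L^2}\le(n/2)^{-\alpha}\|f\|_{H^\alpha}.$$

The operator $P_M$ commutes with shifts by $k/n$, $k\in\mathbf Z^d$. Hence (A5), applied to $g$, gives

$$(g-P_Mg)(x+k/n)=\int_\Omega\hat f(\omega)R_M(\omega,x)\,e^{2\pi i\omega\cdot k/n}\,d\omega .$$

The functions $n^{-d/2}e^{2\pi i\omega\cdot k/n}$ are orthonormal on $\Omega$, and (A1) implies $|R_M(\omega,x)|\le C(|\omega|/n)^\alpha$. By Bessel's inequality,

$$\sum_k|(g-P_Mg)(x+k/n)|^2\le Cn^{d}\,n^{-2\alpha}\|f\|_{H^\alpha}^2 .$$

Integrating over $x\in[0,1/n]^d$ gives $\|g-P_Mg\|_{L^2}\le Cn^{-\alpha}\|f\|_{H^\alpha}$, and (7b) follows.

Finally, by Section III we may take for $f_n$ a partial sum of (3) that lies within $n^{-\alpha}$ of $P_Mf$ in both norms. ∎

*Remark:* Theorem 1 remains true when (1) holds only with $r=0$. Comparing $F(y)$ with its value at the nearest point of $h\mathbf Z$ gives, in place of (A3),

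$$\|F\|_{L^1}\le(1+A)\int\sup_{|s|\le h}|\varphi(t+s)-\varphi(t)|\,dt\to0\qquad(h\to0).$$

The rest of the lemma's proof then shows that $\sup_x|R_M(\omega,x)|$ tends to zero boundedly for each $\omega$. This is all that the proof of Theorem 1 uses.

## Appendix B

This appendix proves Theorem 3. Let $\Phi(x)=(\varphi_{M,k}(x))_{k\in\Lambda}$. Then $f(x)=\langle c,\Phi(x)\rangle$, and $\|\Phi(x)\|_{\ell^2}^2\le Cn^d$ by (1).

The vector $c^{(2)}$ is the average of the independent vectors $f(x_i)\Phi(x_i)$. Since $f$ is supported in $U$, each has mean $\int_Uf\Phi=c$. Hence

$$E\|c^{(2)}-c\|_{\ell^2}^2\le\frac1N\int_Uf(x)^2\|\Phi(x)\|_{\ell^2}^2\,dx\le\frac{Cn^d}{N}\|f\|_{L^2}^2.\tag{B1}$$

Let $S$ be the span of $\Phi(x_1),\dots,\Phi(x_N)$. The true weights $c$ have zero training error, so the minimizers in (6) form the set $c+S^\perp$. The one of least norm, $c^{(1)}$, is the orthogonal projection of $c$ onto $S$. Since $c^{(2)}$ also lies in $S$,

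$$\|c^{(1)}-c\|_{\ell^2}\le\|c^{(2)}-c\|_{\ell^2}\tag{B2}$$

for every sample. Taking expectations of the squares proves (8). ∎

Inequality (B2) replaces the passage from (B5) to (B6) in [1]. That step treats the expected training error as the expected error at a fresh point, although the weights depend on the sample.

## Appendix C

This appendix shows that the uniform rate in Theorem 2 fails on $H^\beta$ when $\beta<\alpha+d/2$, however the networks are chosen. Increasing $\beta$ shrinks the space, so we may assume that $d/2<\beta<\alpha+d/2$.

Suppose that every $f\in H^\beta$ has networks $f_n$ with $\|f-f_n\|_u=O(n^{-\alpha})$. Since $P_Mf_n=f_n$, (4) gives $\|f-P_Mf\|_u\le(1+A^d)\|f-f_n\|_u$. Each operator $I-P_M$ is bounded from $H^\beta$ to $L^\infty$, so the uniform boundedness principle yields

$$\|f-P_Mf\|_u\le Cn^{-\alpha}\|f\|_{H^\beta}\qquad\text{for all }f\in H^\beta,\ M\ge0.\tag{C1}$$

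The kernel $q_0$ is bounded. Hence a sufficiently narrow bump $g\in C_c^\infty$ with $0\le g\le g(0)=1$ has $|P_0g(0)|\le1/2$. For $f(x)=g(nx)$, we then have $|f(0)-P_Mf(0)|\ge1/2$ and $\|f\|_{H^\beta}\le n^{\beta-d/2}\|g\|_{H^\beta}$. Thus (C1) gives $1/2\le Cn^{\beta-d/2-\alpha}\|g\|_{H^\beta}$, which is false for large $n$. ∎

## References

[1] J. Zhang, G. G. Walter, Y. Miao, and W. N. W. Lee, "Wavelet neural networks for function learning," *IEEE Trans. Signal Processing*, vol. 43, pp. 1485–1497, 1995.

[2] G. G. Walter, "Approximation of the delta function by wavelets," *J. Approx. Theory*, vol. 71, pp. 329–343, 1992.

[3] Y. Meyer, *Wavelets and Operators*. Cambridge, U.K.: Cambridge Univ. Press, 1992.

[4] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia, PA: SIAM, 1992.

[5] W. Härdle, G. Kerkyacharian, D. Picard, and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*. New York: Springer, 1998.

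[6] C. de Boor, R. A. DeVore, and A. Ron, "Approximation from shift-invariant subspaces of $L_2(\mathbf R^d)$," *Trans. Amer. Math. Soc.*, vol. 341, pp. 787–806, 1994.

[7] S. E. Kelly, M. A. Kon, and L. A. Raphael, "Pointwise convergence of wavelet expansions," *Bull. Amer. Math. Soc.*, vol. 30, pp. 87–94, 1994.

[8] A. Ron, "Smooth refinable functions provide good approximation orders," *SIAM J. Math. Anal.*, vol. 28, pp. 731–748, 1997.

[9] D. Kotov and A. Krivoshein, "Approximation by quasi-projection operators and dual wavelet frames in Sobolev spaces," arXiv:2607.09239, 2026.

[10] C. de Boor and A. Ron, "Fourier analysis of the approximation power of principal shift-invariant spaces," *Constr. Approx.*, vol. 8, pp. 427–462, 1992.

[11] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

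[12] H. N. Mhaskar and C. A. Micchelli, "Degree of approximation by neural and translation networks with a single hidden layer," *Adv. Appl. Math.*, vol. 16, pp. 151–183, 1995.

[13] M. H. Schultz, *Spline Analysis*. Englewood Cliffs, NJ: Prentice-Hall, 1973.
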